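# Deep Linear State-Space Models in Exact Arithmetic: Subnormal Division Laws, Dense Transitions, and Sharp Accuracy Ceilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear state-space models (SSMs) can be trained by parallel scans, but their transitions limit which group word problems they can track. Jia recently proved that one layer of contracting $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$ heads, with no additive input and an o-minimal readout, tracks a finite group on all words exactly when the group divides the product of the head groups. We extend this criterion to every depth and to arbitrary real transition matrices, with additive inputs and o-minimal maps between layers. We also determine the optimal accuracy. For a target group $G$ and $L$ layers, the best long-run accuracy on random words is exactly $1/\nu$. Here $\nu$ is the least order of the last term of a length-$L$ subnormal chain whose factors divide the compact groups of the layers. The upper bound is uniform over all real weights and assumes neither finite precision nor a complexity conjecture. In particular, at every depth and width, Mamba falls to chance on parity, complex diagonal models fall to chance on $A_5$, and models with dense $4\times4$ heads fall to chance on $A_6$.

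**Keywords:** state-space models; state tracking; o-minimality; subnormal series; linear cocycles

## 1. Introduction

Selective state-space models such as Mamba [2] and DeltaProduct [3] stack recurrences
$$x_t=A_tx_{t-1}+b_t,$$
whose coefficients are computed from the layers below. A standard test of such a model is to output the running product of a sequence of elements of a finite group $G$.

Most impossibility results for this task assume finite precision or finitely many reachable states. Some hypothesis is necessary. With tokens $a_t\in\{1,\dots,q\}$, the scalar recurrence $x_t=(x_{t-1}+a_t)/(q+1)$ started at zero stores the whole input, so an unrestricted readout can compute anything.

Jia [1, Theorem 1(a)] keeps exact real arithmetic and instead requires the readout to be definable in an o-minimal structure, as the usual feed-forward networks are. The result is a finite-division criterion for a single layer of scaled rotations with $b_t=0$ that is correct on every word. We remove the restrictions on depth, transitions and additive inputs, and replace all-word correctness by average accuracy. Our contributions are:

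1. **Subnormal Division Criterion (Theorem 1).** For any prescribed depth, head counts and head sizes, we determine which finite groups can be tracked. Transitions may be singular, expanding or non-normal, and states may be unbounded.
2. **Sharp, Weight-Uniform Accuracy Ceiling (Theorem 1).** We compute the optimal long-run accuracy. The ceiling holds even if the weights are chosen anew for each sequence length.
3. **Diagonal, Head-Size and Regular-Language Laws (Theorem 2).** We evaluate the ceiling for diagonal models, show that depth cannot compensate for head size on simple groups, and classify the recognizable regular languages.

Section 2 discusses earlier work, Section 3 defines the models, and Section 4 states the theorems. Sections 5 and 6 give limitations and conclusions. The proofs are in Appendices A–D.

## 2. Related Work

### 2.1. Finite-Precision and Finite-State Bounds

Merrill et al. [4] bound SSMs through circuit complexity, which excludes non-solvable groups if $\mathsf{TC}^0\ne\mathsf{NC}^1$. At finite precision, nonnegative diagonal models are limited to star-free regular languages [5], and parity requires eigenvalues off the nonnegative axis [6]. Knorozova and Ronca [7] obtain a star-free characterization for sign and tanh cascades with positive recurrent weights.

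The closest depth result is that of Shakerinava et al. [8]. At finite precision, $L$ complex diagonal layers track exactly the groups with a length-$L$ subnormal series with abelian factors. Santoni [9, Theorem 14] excludes $A_5$ for diagonal stacks with finitely many reachable states. Siems et al. [10] also assume finite reachability in a one-layer obstruction for $S_5$.

Accuracy ceilings given by quotient groups have appeared for finite transition groups in $\mathrm O(d)$ [11, Corollary A.23] and, under complexity assumptions, for shallow circuits [12]. Thus the form of our answer has finite-state precedents. What is new is that infinite state spaces and exact arithmetic do not improve on it.

### 2.2. Definable Readouts

We take the o-minimal hypothesis and the use of finite supplements from [1]. That paper also states an all-depth classification for $\mathrm{SO}(3)$, $\mathrm{SU}(2)$ and $\mathrm{SO}(4)$ heads [1, Theorem 2(a)(iii)]. Its argument invokes Krohn–Rhodes division and does not treat lower layers with infinitely many states. Our theorem supplies a proof for definable couplings.

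### 2.3. Cocycles and Measures on Types

Our proof combines several classical ideas. Measures on types go back to Keisler [13], and types invariant under infinitesimal translations are central in [14]. Lemma A.2 adapts the standard fact that ergodic measures of monotone skew products are carried by graphs [15]. The group-theoretic step uses Mackey's range of a compact cocycle and Goursat's lemma.

For real matrix cocycles, Furstenberg's lemma and Zimmer's amenable reduction [16] lead to a block-conformal normal form [17]. Our cocycles have entries in non-archimedean fields on which time acts nontrivially. Proposition A.6 is the substitute that we prove for this setting.

## 3. Definable State-Space Architectures

Fix an o-minimal expansion $\mathcal R$ of the real field [18]. One such structure contains all semialgebraic maps, $\exp$, $\log$, the error function, and sine and cosine on bounded intervals [19]. It therefore covers ReLU, GELU, SiLU, softmax, normalization and argmax.

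An *architecture* has $L$ layers, each with finitely many heads. A head $h$ in layer $\ell$ has a state $x_t^h\in\mathbb R^{d_h\times n_h}$, updated by
$$x_t^h=A^h(\theta,u_t^\ell)\,x_{t-1}^h+b^h(\theta,u_t^\ell). \tag{1}$$
Here $u_t^\ell$ lists the tokens, and the states of layers below $\ell$, over a fixed finite window ending at time $t$. The output is $D(\theta,u_t^{L+1})$. Tokens and outputs are coded by integers. The maps $A^h,b^h,D$ are definable in $\mathcal R$ and need not be continuous. The weight vector $\theta\in\mathbb R^p$ includes the initial configuration. This format accommodates residual connections and short convolutions.

Each head is of one of two types, and carries a compact group $K_h\le\mathrm O(d_h)$.

- A *$K$-conformal head* has all its transitions in $[0,\infty)\cdot K$, and $K_h=K$.
- A *dense head* has unrestricted transitions, and $K_h=\mathrm O(d_h)$.

Nonnegative, signed real and complex diagonal layers consist of conformal heads with $K=\{1\}$, $\{\pm1\}$ and $\mathrm{SO}(2)$, respectively. The *layout* is the list of head sizes and types in each layer. Write $K_\ell$ for the product of the $K_h$ over layer $\ell$.

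Let $\Sigma$ be a finite alphabet and $\eta:\Sigma^*\twoheadrightarrow G$ a homomorphism onto a finite group. For independent uniform tokens $a_1,a_2,\dots$, put $g_t=\eta(a_1\cdots a_t)$ and
$$\mathrm{Acc}_T(\theta)=\frac1T\sum_{t=1}^T\mathbb P\bigl(D(\theta,u_t^{L+1})=g_t\bigr).$$

## 4. Theoretical Results: Division Laws and Accuracy Ceilings

A finite group *divides* $K$ if it is a quotient of a finite subgroup of $K$. For a given layout, define
$$\nu=\min\bigl\{|N_L|:\ G=N_0\trianglerighteq N_1\trianglerighteq\dots\trianglerighteq N_L,\ \ N_{\ell-1}/N_\ell\text{ divides }K_\ell\text{ for all }\ell\bigr\}. \tag{2}$$

### 4.1. Theorem 1: Subnormal Division and the Optimal Accuracy

**Theorem 1 (Proof in Appendices A–C).** *Fix a layout and a target $\eta:\Sigma^*\twoheadrightarrow G$.*

**(a) Weight-Uniform Ceiling.** *Every architecture with this layout satisfies*
$$\limsup_{T\to\infty}\ \sup_\theta\ \mathrm{Acc}_T(\theta)\le\frac1\nu.$$

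**(b) Sharpness.** *Some semialgebraic architecture with this layout and fixed weights has $\mathrm{Acc}_T\to1/\nu$.*

**(c) All-Word Criterion.** *Some architecture with this layout and fixed weights outputs $\eta(w)$ on every word $w$ if and only if $\nu=1$.*

The finite-division criterion of [1] is part (c) for one layer of homogeneous contracting $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$ heads.

The proof records only which definable conditions the states satisfy, that is, their *type*. Averaging over time turns the types into a stationary process. We show that the information added by layer $\ell$ is contained in a single $K_\ell$-valued random variable. This variable narrows the uncertainty about $g_t$ by at most one step of a chain as in (2).

### 4.2. Theorem 2: Diagonal Depth Laws, Head-Size Thresholds, and Regular Languages

Let $G^{(L)}$ be the $L$-th derived subgroup. Put $G^{[0]}=G$, and let $G^{[\ell]}$ be generated by the squares in $G^{[\ell-1]}$.

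**Theorem 2 (Proof in Appendix D).**

**(a) Diagonal Models.** *Over all widths, the optimal long-run accuracy of $L$ diagonal layers is as follows.*

| Diagonal entries | Optimal accuracy |
|---|---|
| nonnegative | $1/\lvert G\rvert$ |
| real | $1/\lvert G^{[L]}\rvert$ |
| complex | $1/\lvert G^{(L)}\rvert$ |

**(b) Dense Heads.** *Suppose all heads are dense and the largest has size $d$. If $G$ is simple, then at every depth and head count, $\nu=1$ when $G$ divides $\mathrm O(d)$, and $\nu=|G|$ otherwise. In particular, the optimal accuracy is chance on $A_5$ for $d\le2$, on $A_6$ for $d\le4$, and on all but finitely many $A_n$ for any fixed $d$. For one layer with $d\le3$, the optimal accuracy on $S_5$ is $1/60$.*

**(c) Regular Languages.** *Fix a nonempty family of head types. A regular language is recognized by some architecture built from them if and only if every simple group dividing its syntactic monoid divides one of their groups $K_h$. In particular, the regular languages recognized by nonnegative diagonal models in exact arithmetic are exactly the star-free ones.*

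## 5. Discussion, Scope, and Limitations

1. **Horizon.** For each architecture and each $\varepsilon>0$, there is a length beyond which no weights achieve accuracy $1/\nu+\varepsilon$. The proof gives no estimate of that length, so it does not rule out high accuracy at benchmark lengths. We report no experiments.
2. **Definability.** Rotation angles must enter definably. Angles that depend only on the token are covered, as are bounded definable angles. The sine of an unbounded state is not covered. Neither is attention over an unbounded context, nor rounding inside the recurrence, which can create periodic behavior [20].
3. **Structured Transitions.** The dense-head ceiling applies to Householder products and other structured matrices. It need not be attained within such a subclass, and it does not replace the rank-based obstruction of [10].

## 6. Conclusion

For deep linear recurrences with definable gates and readouts, one compact group per layer determines both the trackable groups and the optimal long-run accuracy. Additive inputs, non-orthogonal transitions, unbounded precision and length-dependent weights give no asymptotic advantage over a cascade of finite orthogonal groups with the same layout.

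## Appendix A. Stationary Types and Frames

Pass to a reduct of $\mathcal R$ in a countable language in which the ordered field, the maps of the architecture and the groups $K_h$ are definable without parameters. We use three standard facts about its theory [18, 21].

- The definable closure of any set is an elementary substructure, and hence a real closed field.
- The type of one element over such a field is determined by its order relations with that field.
- No formula, with any parameters, changes truth value infinitely often along an indiscernible sequence (NIP).

An element is *finite* if its absolute value is bounded by an integer. It then has a real standard part $\mathrm{st}$, and it is *infinitesimal* if this is zero. We write $\|\cdot\|$ for the maximum norm and its operator norm.

A *system* is an invertible ergodic measure-preserving transformation $S$ of a standard probability space $\Omega$. For a function $f$ on $\Omega$, write $f_t=f\circ S^t$. Null sets are ignored.

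A *process* $(\Omega,x)$ is a system with a measurable assignment of complete types $p_\omega$ in variables $x=(x_t)_{t\in\mathbb Z}$, where each $x_t$ is a finite tuple. We require that if $x$ realizes $p_\omega$, then $(x_{t+1})_t$ realizes $p_{S\omega}$.

Let $F=F_\omega$ be the definable closure of a realization of $p_\omega$. This field is countable and is enumerated by the definable functions. The shift identifies $F_{S^t\omega}$ with $F_\omega$. A *section* $z$ is a measurable choice of a tuple in $F_\omega$, and $z_t$ denotes $z(S^t\omega)$ viewed in $F_\omega$. We use the same notation for subspaces and relations. When choosing from a countable set, we take the first admissible object, which preserves measurability.

An *extension* of $(\Omega,x)$ is a process $(\Omega',(x,z))$ with a factor map $\Omega'\to\Omega$ that respects the type of $x$. It is *silent* if $\Omega'=\Omega$. A silent extension adds variables but no randomness.

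A *cocycle* is a section $A$ of invertible matrices. A *frame* for $A$ is a section $Y$ of invertible matrices with $Y_t=A_tY_{t-1}$.

**Lemma A.1 (Stationary solutions).** *Let $\Phi_\omega$ be a measurable, shift-equivariant set of formulas in $x$ and new variables $(z_t)$, consistent with $p_\omega$. Then $\Phi$ holds in some extension. Any two extensions of a process have a common extension.*

*Proof.* Complete $p_\omega\cup\Phi_\omega$ measurably by deciding the formulas in order. This gives a measure on the product of $\Omega$ with the compact metrizable space of types. Average it along the shift, and take a subsequence that converges on all products of a measurable set with a clopen set. The limit is invariant, has the correct marginal, and satisfies $p_\omega\cup\Phi_\omega$. Take an ergodic component.

For the second claim, take an ergodic component of the relatively independent joining over $\Omega$. Apply the first claim to the union of the two types, which is consistent because they agree on $x$. ∎

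**Lemma A.2 (Monotone recurrences are silent).** *Let $\lambda>0$ and $b$ be scalar sections of $(\Omega,x)$. If $z_t=\lambda_tz_{t-1}+b_t$ in an extension, then the type of $(x,z)$ is a function of $\omega\in\Omega$. In particular, the recurrence has a solution in a silent extension, which can be taken positive if $b=0$.*

*Proof.* The type of $(x,z)$ is determined by $\omega$ and the type $q$ of $z_0$ over $F_\omega$. Such types are linearly ordered. They embed increasingly in $\mathbb R$ by $\sum_j3^{-j}\operatorname{sign}(z_0-v_j)$, where $(v_j)$ enumerates $F_\omega$.

Let $\mu_\omega$ be the conditional law of $q$. The shift acts on $q$ by an increasing bijection that depends only on $\omega$ and carries $\mu_\omega$ to $\mu_{S\omega}$. Hence $\mu_\omega\{q':q'\le q\}$ is invariant, and so constant. A real random variable whose distribution function, evaluated at the variable, is constant must itself be constant. Thus $\mu_\omega$ is a point mass. The last claim follows from Lemma A.1. ∎

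**Lemma A.3 (Limit extensions).** *Let $z^{(1)},z^{(2)},\dots$ be sections of a process $\mathcal P$, all of the same length. There is a silent extension $\mathcal P'$ with a section $z$ that has the following property. For finite $J\subset\mathbb Z$, any formula over $F_\omega$ that holds of $(z_t^{(n_t)})_{t\in J}$ whenever all $n_t$ are large also holds of $(z_t)_{t\in J}$. Moreover, every extension of $\mathcal P$ has a silent extension that extends $\mathcal P'$.*

*Proof.* By Ramsey's theorem and diagonalization, $(z^{(n)}(\omega))_n$ has a subsequence on whose increasing tuples each parameter-free formula is eventually constant. The Jankov–von Neumann theorem [22] selects such a subsequence measurably. Along it, every formula with parameters in any elementary extension has an eventually constant truth value. Otherwise compactness would give an indiscernible sequence that violates NIP.

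For $t_1<\dots<t_m$, define the truth value of a formula in $z_{t_1},\dots,z_{t_m}$ as the iterated limit $\lim_{n_1}\cdots\lim_{n_m}$ of its values on these subsequences. The limits exist: realize the innermost limit type, treat its realization as a parameter, and continue outward. This defines a complete type, measurably and equivariantly. The same rule, with the same subsequences, applies over any extension of $\mathcal P$. ∎

We call $\mathcal P'$ a *limit extension*.

**Lemma A.4 (Infinitesimal cocycles).** *If $A-I$ is infinitesimal, then $A$ has a frame in a silent extension.*

*Proof.* Let $A$ have size $d$. Choose $\xi_1,\dots,\xi_{d^2}$ successively, with $\xi_j$ realizing the limit type of the sequence $1/n$ over the definable closure $F\langle\xi_{<j}\rangle$. Thus $\xi_j$ is infinitesimal but exceeds every infinitesimal of that field. The type of $\xi$ over $F$ is measurable and equivariant.

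Fix an infinitesimal $\delta\ge0$ in $F$. We claim that every $\xi'$ with $\|\xi'-\xi\|\le\delta$, in any elementary extension, has the same type over $F$ as $\xi$. Assume this for the first $j-1$ coordinates, and let $f$ be an $F$-definable function.

- Suppose $f(\xi_{<j})$ is infinitesimal. Then for every $n$ we have $|f|<1/n$ on the whole $\delta$-box around $\xi_{<j}$. The supremum of $|f|$ on this box is therefore an infinitesimal of $F\langle\xi_{<j}\rangle$. So $f(\xi'_{<j})<\xi_j-\delta\le\xi'_j$.
- Otherwise, $f(\xi'_{<j})$ is also not infinitesimal and has the same sign, while $\xi_j$ and $\xi'_j$ are infinitesimal.

The order relations agree in both cases, which proves the claim.

Arrange $\xi$ as a matrix, put $Y_0=I+\xi$, and define all $Y_t$ by the recurrence. By the claim, $Y_1=A_1Y_0$ has the same type over $F$ as $Y_0$. The type of $(x,Y)$ is therefore an equivariant function of $\omega$. ∎

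**Definition.** A measurable map $\rho:\Omega\to\mathrm O(d)$ *controls* a cocycle $A$ of size $d$ if the following holds. Whenever an extension carries a measurable $\mathrm O(d)$-valued function $\kappa$ with $\kappa_t=\rho_t\kappa_{t-1}$, it has a silent extension that contains a frame for $A$.

Control is unaffected by a change of basis $A_t\mapsto E_t^{-1}A_tE_{t-1}$. By Lemma A.2, it is unaffected by multiplying $A$ by a positive scalar section. By Lemma A.3, control over a limit extension implies control over the original process.

If $\rho$ takes values in a closed subgroup $K$, we may assume that $\kappa$ does too. Indeed, the coset $K\kappa$ is invariant and hence constant, so we can multiply $\kappa$ on the right by a constant.

**Lemma A.5 (Finite cocycles).** *Suppose $A$ has finite entries and $\mathrm{st}\,A_t=R_t\rho_tR_{t-1}^{-1}$, with measurable $R:\Omega\to\mathrm{GL}_d(\mathbb R)$ and $\rho:\Omega\to\mathrm O(d)$. Then $\rho$ controls $A$.*

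*Proof.* Given $\kappa$, apply Lemma A.3 to rational approximations of $R\kappa$. This gives a section $E$ with $\mathrm{st}\,E=R\kappa$. Then $\mathrm{st}(E_t^{-1}A_tE_{t-1})=I$, and Lemma A.4 applies. ∎

In particular, a cocycle of positive multiples of elements of $K$ is controlled by a $K$-valued map. This suffices for conformal heads. Dense heads need the following result.

**Proposition A.6 (Proof in Appendix C).** *Every cocycle of size $d$ is controlled by some $\rho:\Omega\to\mathrm O(d)$.*

## Appendix B. Proof of Theorem 1

### Part (a): The ceiling

**Step 1: A stationary limit.** Let $\alpha$ be the limit superior, and choose $T_j\to\infty$ and $\theta_j$ with $\mathrm{Acc}_{T_j}(\theta_j)\to\alpha$. Draw $\tau$ uniformly from $\{1,\dots,T_j\}$. Consider the law of the type of
$$(\theta_j,\ a_{\tau+t},\ x_{\tau+t},\ g_{\tau+t})_{t\in\mathbb Z},$$
padded arbitrarily before the start of the run. Take a weak limit of these laws. It is shift-invariant. Since formulas define clopen sets, the limit satisfies (1) and $g_t=g_{t-1}\eta(a_t)$, and its output at time $0$ is correct with probability $\alpha$.

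The $(a,g)$-marginal is the stationary law of an irreducible Markov chain. It is ergodic, and under it $g_0$ is uniform and independent of the whole token sequence. So some ergodic component $\mathcal Q_0$ of the limit has the same marginal and accuracy at least $\alpha$.

The type of $\theta$ is invariant and hence constant on $\mathcal Q_0$. Thus $\mathcal Q_0$ extends a process $\mathcal P_0=(\Omega_0,(\theta,a))$, where $\Omega_0$ is the Bernoulli shift on $\Sigma^{\mathbb Z}$.

We now construct processes $\mathcal P_\ell$ on systems $\Omega_\ell$, and common extensions $\mathcal Q_\ell$ of $\mathcal P_\ell$ and $\mathcal Q_{\ell-1}$, with two properties:

- $\mathcal P_\ell$ extends $\mathcal P_{\ell-1}$ and contains the states of layers $1,\dots,\ell$.
- Conditionally on $\Omega_\ell$, the variable $g_0$ is uniform on a right coset of a subgroup $N_\ell$.

We start with $N_0=G$.

**Step 2: Removing singular transitions.** Fix a head of layer $\ell$, with state $x^h$. Its coefficients $A,b$ are sections of $\mathcal P_{\ell-1}$. The images of $A_t\cdots A_{t-n}$ decrease with $n$, and stabilize at a subspace $W_t$ with $A_tW_{t-1}=W_t$. The dimension of $W_t$ is nonincreasing in $t$, so by stationarity and ergodicity it is a constant $r$.

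Unroll (1) until the image stabilizes. This gives $x^h_t=o_t+E_ty_t$, where $o$ and $E$ are sections of $\mathcal P_{\ell-1}$ and the columns of $E_t$ form a basis of $W_t$. Then
$$y_t=A'_ty_{t-1}+b'_t,$$
where $A'$ is a cocycle of size $r$ and $b'$ is a section, both over $\mathcal P_{\ell-1}$. If $r=0$, the state is already a section of $\mathcal P_{\ell-1}$. A conformal head has $r\in\{0,d_h\}$, and in the second case we take $E=I$.

By Lemma A.5 or Proposition A.6, each $A'$ is controlled by a map into $K_h$, where $\mathrm O(r)$ is viewed inside $\mathrm O(d_h)$. Together these maps give $\rho:\Omega_{\ell-1}\to K_\ell$.

**Step 3: Adding the layer.** Let $\Omega_\ell$ be an ergodic component of the skew product $(\omega,\kappa)\mapsto(S\omega,\rho_1(\omega)\kappa)$ on $\Omega_{\ell-1}\times K_\ell$. Pull $\mathcal P_{\ell-1}$ back to $\Omega_\ell$. By control, successive silent extensions provide a frame $Y$ for each $A'$. Let $\mathcal Q_\ell$ be a common extension, over $\mathcal P_{\ell-1}$, of the resulting process and $\mathcal Q_{\ell-1}$.

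In $\mathcal Q_\ell$, the section $z=Y^{-1}y$ satisfies
$$z_t=z_{t-1}+Y_t^{-1}b'_t.$$
Apply Lemma A.2 to one entry at a time. The joint type of the old variables, the frames and all states of layer $\ell$ is then a function on $\Omega_\ell$. This defines $\mathcal P_\ell$.

**Step 4: Identifying $N_\ell$.** Put $c_t=(g_t,\kappa_t^{-1})\in G\times K_\ell$. Then $c_t=c_{t-1}(\eta(a_t),\rho_t^{-1})$, and this increment is a function on $\Omega_{\ell-1}$. Let $\pi_\omega$ be the conditional law of $c_0$ given $\omega\in\Omega_{\ell-1}$. The translate $\pi_\omega c_0^{-1}$ is shift-invariant, so it equals a constant measure $m$.

Thus $\pi_\omega=mc$ for $\pi_\omega$-almost every $c$. Comparing two such points shows that $mh=m$ for $m$-almost every $h$. Hence $m$ is the Haar measure of its right stabilizer, a closed subgroup $H\le G\times K_\ell$.

By induction, $H$ projects onto $N_{\ell-1}$. Put $N_\ell=\{g:(g,1)\in H\}$. Conditioning also on $\kappa_0$, that is, on $\Omega_\ell$, makes $g_0$ uniform on a right coset of $N_\ell$.

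By Goursat's lemma, $N_\ell\trianglelefteq N_{\ell-1}$, and $N_{\ell-1}/N_\ell$ is a continuous quotient of the projection of $H$ to $K_\ell$. This projection is a compact Lie group. Every compact Lie group has a finite subgroup that meets all its components [23], and such a subgroup maps onto every finite continuous quotient. So $N_{\ell-1}/N_\ell$ divides $K_\ell$.

Finally, the output is a function on $\Omega_L$. Therefore $\alpha\le1/|N_L|\le1/\nu$.

### Parts (b) and (c): The matching cascade

We use the classical coset construction, as in [1, 8]. Take a chain that attains (2). Suppose the layers below $\ell$ determine the coset $q_t=N_{\ell-1}g_t$. Choose coset representatives $s(q)$ with $s(N_{\ell-1})=e$, and write $g_t=n_ts(q_t)$. Then
$$n_t=n_{t-1}\cdot s(q_{t-1})\,\eta(a_t)\,s(q_t)^{-1}.$$
The increment lies in $N_{\ell-1}$ and is determined by $q_t$ and $a_t$.

Let the finite group $\Gamma\le K_\ell$ map onto $N_{\ell-1}/N_\ell$. Lift the class of the increment to $\gamma_t\in\Gamma$, and use the transition $\gamma_t^{-1}$ with $b=0$. Start from a state with trivial stabilizer in $\Gamma$. The state then determines $\gamma_1\cdots\gamma_t$, hence $N_\ell n_t$, and hence, together with $q_t$, the coset $N_\ell g_t$. All maps are finite tables, extended by constants.

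Output a fixed representative of $N_Lg_t$. The time-averaged law of $g_t$ tends to the uniform law, so the accuracy tends to $1/\nu$. If $\nu=1$, the output is always correct. Conversely, correctness on all words forces $\nu=1$ by part (a). ∎

## Appendix C. Proof of Proposition A.6

We use induction on $d$, over all processes at once. For $d=1$, the sign of $A$ controls $A$. Assume the proposition for all sizes below $d$.

A measurable family of objects is *invariant* if $A_t$ carries the object at time $t-1$ to the object at time $t$. Call $A$ *decomposable* if it has a proper nonzero invariant subspace, or an invariant unordered decomposition into at least two nonzero direct summands.

### C.1. Decomposable Cocycles and Perturbations

**Lemma C.1.** *A decomposable cocycle of size $d$ is controlled.*

*Proof.* If there is an invariant subspace, make $A$ block triangular. Let $\rho$ be the direct sum of controls for the two diagonal blocks. Given $\kappa$, adjoin frames for these blocks silently. In these frames $A$ becomes $\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$. Lemma A.2 solves $Z_t=Z_{t-1}+B_t$ silently, which completes the frame.

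Otherwise, number the $q\ge2$ summands measurably. Their permutations define a transformation of $\Omega^*=\Omega\times\{1,\dots,q\}$. It is ergodic, since a nontrivial invariant subset would give an invariant subspace. So all summands have dimension $d/q$, and $A$ is block monomial in an adapted basis. Its blocks form a cocycle over $\Omega^*$, which has a control $\rho^*$ by induction. Define $\rho$ by replacing each nonzero block of $A$ by the corresponding value of $\rho^*$.

Given $\kappa$ on an extension, we may assume it is block monomial. The position of the nonzero block in block column $j$ defines an equivariant map to $\Omega^*$. This map preserves measure, because the image measure is invariant and absolutely continuous. The block itself solves the recurrence for $\rho^*$. For each $j$ in turn, adjoin silently the corresponding frame of size $d/q$, and place it in the position of that block. The resulting matrix is a frame for $A$. ∎

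Say that $A'$ is *close* to $A$ if, for every $m$ and every rational $\varepsilon>0$, there are $Y_{-m},\dots,Y_m\in\mathrm{GL}_d(F_\omega)$ with
$$Y_t=A_tY_{t-1},\qquad \|Y_t^{-1}A'_tY_{t-1}-I\|\le\varepsilon\qquad(-m<t\le m).$$
This forces $A'$ to be invertible.

**Lemma C.2.** *If $A'$ is close to $A$, then every control of $A'$ controls $A$.*

*Proof.* Closeness is symmetric. To see this, put $Y'_t=A'_t\cdots A'_{-m+1}Y_{-m}$. Then $Z_t=Y_t^{-1}Y'_t$ is a product of at most $2m$ matrices within $\varepsilon$ of $I$, and $(Y'_t)^{-1}A_tY'_{t-1}=Z_t^{-1}Z_{t-1}$.

Given $\kappa$, adjoin silently a frame $U$ for $A'$. Consider the following conditions on an invertible matrix $c$ that is constant in time:
$$\|(U_tc)^{-1}A_t\,U_{t-1}c-I\|\le1/n\qquad(t\in\mathbb Z,\ n\ge1).$$
They are finitely satisfiable, because two solutions for $A'$ on a window differ by a constant right factor. By Lemma A.1 they hold in an extension. By Lemma A.2, applied to each entry of $c$, we may take that extension to be silent. Now apply Lemma A.4 in the basis $Uc$. ∎

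### C.2. Gauges

A gauge compares the orders of magnitude of vectors. Formally, a *gauge* on $V=F^d$ is a total preorder $\preceq$ with three properties:

- Each set $V_{\preceq v}=\{u:u\preceq v\}$ is a module over the finite elements of $F$.
- If $u\preceq v$, then $\lambda u\preceq\lambda v$ for all $\lambda\in F$.
- If $v\ne0$, then $0\prec v$.

Write $\asymp$ for the associated equivalence. For $v\ne0$, the set $\mathcal O_v=\{\lambda:\lambda v\preceq v\}$ is a convex valuation ring with maximal ideal $\{\lambda:\lambda v\prec v\}$. The quotient $V_{\preceq v}/V_{\prec v}$ is a vector space over its residue field.

Put nonzero vectors $u,v$ in the same *class* if $u\asymp\lambda v$ for some $\lambda$. Choose one $v$ from each class, and lift a basis of $V_{\preceq v}/V_{\prec v}$. The resulting vectors $e_i$ satisfy
$$\sum_i\lambda_ie_i\asymp\max_i\,\lambda_ie_i, \tag{3}$$
where the maximum is taken for $\preceq$. Within one class, this follows on dividing by the largest $|\lambda_i|$. Nonzero contributions from different classes are never equivalent, so the largest one dominates.

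Hence the $e_i$ are independent, and their number $r$ is at most $d$. Every $u\ne0$ differs from a combination of the $e_i$ of its class by a vector $\prec u$. Call the gauge *homogeneous* if it has one class and $r=d$. For an invariant gauge, $r$ and the number of classes are constant by ergodicity.

**Lemma C.3.** *If $A$ has an invariant gauge that is not homogeneous, then over a limit extension some decomposable cocycle is close to $A$.*

*Proof.* **Projections.** Let $W$ be the span of the $e_i$. For every finite $Z\subset V$ there is a projection $\Pi$ onto $W$ with $\Pi z\preceq z$ for all $z\in Z$. This is a finite form of the ultrametric Hahn–Banach argument, and we prove it by induction on $\dim V/W$.

Choose a hyperplane $V'\supseteq W$, and rescale the elements of $Z\setminus V'$ to be congruent modulo $V'$. Let $z_*$ be a least one, or any vector outside $V'$ if there are none. By induction, choose $\Pi$ on $V'$ to work for $Z\cap V'$ and for the differences $z-z_*$ with $z\in Z\setminus V'$. Set $\Pi z_*=0$. For these $z$ we get $\Pi z=\Pi(z-z_*)\preceq z-z_*\preceq z$.

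Take $Z$ to be the first $n$ vectors of $V$, and let $\varphi_i^{(n)}$ be the coordinates of $\Pi$. By (3),
$$\varphi_i^{(n)}(z)\,e_i\preceq z\quad\text{for each fixed $z$ and all large $n$.} \tag{4}$$

**The perturbation.** By invariance of the gauge, we can choose $\delta_{t,i}\prec e_{t,i}$ such that $A_{t+1}(e_{t,i}+\delta_{t,i})$ is a combination of the $e_{t+1,j}$ in the class of $A_{t+1}e_{t,i}$. Put $X^{(n)}=\sum_i\delta_i\varphi_i^{(n)}$. Let $X$ be the limit given by Lemma A.3, and set
$$A'_{t+1}=A_{t+1}(I+X_t).$$
Since $Xe_i=\delta_i$, the matrix $A'$ maps the span of the $e_i$ of each class into the corresponding span at the next time. Once $A'$ is known to be invertible, it is therefore decomposable. If $r<d$, it preserves $W$. If $r=d$, it permutes at least two summands.

**Closeness.** Fix a finite window $J$ and a rational $\varepsilon>0$. Use products of the $A_t$ to identify the spaces at all times in $J$. Their gauges become a single gauge. Index the vectors $e_{t,i},\delta_{t,i}$ and the forms $\varphi_{t,i}^{(n_t)}$ by $\alpha=(t,i)$, and put $p_{\alpha\beta}=\varphi_\alpha(\delta_\beta)$. When all $n_t$ are large, (4) gives
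$$p_{\alpha\beta}\,e_\alpha\preceq\delta_\beta\prec e_\beta.$$
So the product $p$ of these coefficients around any cycle through $\alpha$ satisfies $pe_\alpha\prec e_\alpha$. Hence $p$ is infinitesimal.

Give the edge $\alpha\to\beta$ the weight $|p_{\alpha\beta}|/\varepsilon$. Let $w_\beta\ge1$ be the largest product of weights along a path ending at $\beta$, including the empty path. The maximum exists because every cycle has product below $1$. Then $|p_{\alpha\beta}|w_\alpha\le\varepsilon w_\beta$.

Choose $\tau>0$ in $F$ with $\tau\|\delta_\beta\|\le\varepsilon$ for all $\beta$, and define
$$\|v\|_*=\max\Bigl(\tau\|v\|,\ \max_\alpha w_\alpha|\varphi_\alpha(v)|\Bigr).$$
We have $\|\delta_\beta\|_*\le\varepsilon w_\beta$ and $|\varphi_\beta(v)|\le\|v\|_*/w_\beta$. Hence $\|X_t^{(n_t)}v\|_*\le d\varepsilon\|v\|_*$ for $t\in J$.

Among the finitely many linear forms that define $\|\cdot\|_*$, choose $d$ with the largest absolute determinant, and use them as coordinates. By Cramer's rule, $\|\cdot\|_*$ lies between the new maximum norm and $d$ times that norm. In these coordinates every $X_t^{(n_t)}$ has norm at most $d^2\varepsilon$. The existence of such coordinates is a first-order statement, so it passes to the limit $X$. Thus $A'$ is close to $A$. ∎

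### C.3. A Boundedness Dichotomy

Let $k_\omega$ be a measurable equivariant family of countable real closed fields. The Cauchy completion $\hat k$ is real closed [24]. Its elements are coded measurably by their cuts in $k$, and sequences suffice to describe its topology because $k$ is countable. A *body* is a subset of $\hat k^d$ that is bounded by an element of $k$ and contains a neighborhood of $0$.

**Lemma C.4.** *A cocycle $M$ in $\mathrm{GL}_d(k)$ with $|\det M|=1$ is decomposable over $\hat k$ or has an invariant body.*

*Proof.* Consider all ergodic extensions of the system $\Omega$, with the same fields. Among them choose a nonzero invariant subspace $W\subseteq\hat k^d$ of least dimension $s$. Let $M'$ be the restriction of $M$ to $W$, written in a measurable basis.

**Step 1: A body in $W$.** We find, on a further extension, a body $B\subset W$ with
$$M'_tB_{t-1}=|\det M'_t|^{1/s}B_t. \tag{5}$$
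For this step, enlarge $k$ to a countable real closed subfield of $\hat k$ that contains the entries of all $M'_t$.

The orders that make $k^s$ an ordered vector space form a nonempty closed subset of $2^{k^s}$. Transport one such order to all times and average as in Lemma A.1. This gives an invariant order on an extension. Write $|v|=\max(v,-v)$ for this order, and put $e=\sum_i|e_i|$, where $e_1,\dots,e_s$ is now the standard basis. Then $|v|\le\|v\|e$.

Let $U$ consist of the $v\in\hat k^s$ such that, for each positive $\varepsilon\in k$, some $v'\in k^s$ satisfies $\|v-v'\|\le\varepsilon$ and $|v'|\le\varepsilon e$. This is a subspace. It is invariant, because $M'_t$ preserves the orders and a change of basis alters $e$ only within positive scalar bounds. It does not contain $e$, since that would give $e\le2\varepsilon e$ for all $\varepsilon$. By minimality of $s$, we have $U=0$.

It follows that for some positive $c\in k$,
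$$|v|\ge c\|v\|e\qquad(v\in k^s). \tag{6}$$
Otherwise, take the least $j$ for which no such bound holds on the span of $e_1,\dots,e_j$. In that span choose $v_n$ with $\|v_n\|=1$ and $|v_n|\le\varepsilon_ne$, where $\varepsilon_n\to0$ in $k$. By minimality of $j$, the $j$-th coordinates are eventually bounded away from zero. Rescale so that they equal $1$. The differences $v_n-v_{n'}$ now lie in the smaller span, so the bound there makes $(v_n)$ a Cauchy sequence. Its limit is a nonzero element of $U$, a contradiction.

Let $B$ be the closure of
$$\bigl\{v\in k^s:\ |v|\le\max_i|f_i|\text{ for every basis $f$ with }|\det f|=1\bigr\}.$$
It satisfies (5). The standard basis and (6) show that $B$ is bounded by $1/c$. Every basis with $|\det f|=1$ has a vector of norm at least $1/s$, so $B$ contains the ball of radius $c/s$.

**Step 2: Independent copies.** Take copies $(W_j,B_j)_{j\ge1}$ of $(W,B)$ that are conditionally independent given $\omega\in\Omega$. The minimality of $s$ applies on every ergodic component of this joining.

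By the Hewitt–Savage law, the span of all $W_j$ depends only on $\omega$. If it is proper, then $M$ is decomposable. Otherwise, minimality shows that each $W_j$ either lies in the sum of its predecessors or meets that sum trivially. So $\hat k^d=\bigoplus_{i\in I}W_i$ for a shift-invariant finite set $I$ containing $1$. Each coordinate projection $W_j\to W_i$ is equivariant. By minimality, it is zero or an isomorphism.

Link $i,i'\in I$ if some $W_j$ projects isomorphically onto both $W_i$ and $W_{i'}$. Summing over connected components gives a decomposition in which every $W_j$ lies in one summand. Any decomposition with this property groups the $W_i$ together and respects the links, so ours is the unique finest one. By the Hewitt–Savage law, it depends only on $\omega$. If it has more than one summand, then $M$ is decomposable.

If it has one summand, composing projections and their inverses identifies every $W_i$ equivariantly with $W_1$. Thus $M_t=E_t(M'_t\oplus\dots\oplus M'_t)E_{t-1}^{-1}$ for some measurable $E$ on the joining, where $M'$ refers to $W_1$. By (5) and $|\det M|=1$, the body
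$$B'=|\det E|^{-1/d}\,E(B_1\times\dots\times B_1)$$
is invariant. Finally, the set $\{v:\mathbb P(v\in B'\mid\omega)>1/2\}$ is invariant and depends only on $\omega$. It is a body because, $k$ being countable, some fixed inner and outer radii work for $B'$ with conditional probability above $1/2$. ∎

### C.4. Completion of the Induction

The gauge in which all nonzero vectors are equivalent is invariant. Order the invariant gauges by inclusion of their strict relations. For an enumeration $(v_i)$ of $V$, the quantity $\sum_{i,j}2^{-i-j}\,\mathbb P(v_i\prec v_j)$ is strictly increasing in this order. So every chain has a countable cofinal subchain, and the union of its strict relations defines an invariant gauge. By Zorn's lemma, there is a maximal invariant gauge.

If this gauge is not homogeneous, Lemmas C.3, C.1 and C.2 finish the proof. Suppose it is homogeneous. The ring $\mathcal O=\mathcal O_v$ then depends on neither $v$ nor $t$. In the basis $(e_i)$, equation (3) says that $u\preceq v$ exactly when $\|u\|\in\mathcal O\|v\|$. By invariance, a positive multiple of $A$ maps $\mathcal O^d$ onto itself. After rescaling, we have $A\in\mathrm{GL}_d(\mathcal O)$ and $|\det A|=1$.

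Let $k$ be the residue field of $\mathcal O$, which is countable and real closed. Let $M$ be the reduction of $A$. By Lemma C.4, one of three cases holds.

**Case 1: $M$ is decomposable over $\hat k$.** Choose an adapted basis $\hat E$, in which $M$ is block triangular or block monomial. Choose sections $E^{(n)}$ over $\mathcal O$ whose residues converge to $\hat E$, and let $E$ be their limit from Lemma A.3. Let $\mathcal O'$ be the convex hull of $\mathcal O$ in the new field.

Both $E$ and $\tilde A_t=E_t^{-1}A_tE_{t-1}$ lie in $\mathrm{GL}_d(\mathcal O')$. The entries of $\tilde A$ outside the block pattern are smaller in absolute value than every positive unit of $\mathcal O$. They therefore lie in the maximal ideal of $\mathcal O'$. Replace them by zero to obtain $A'$.

Take the $Y_t$ in the definition of closeness to be products of the $\tilde A_t$. Then $Y_t^{-1}A'_tY_{t-1}-I$ has entries in that maximal ideal, so it is infinitesimal. Thus $A'$ is close to $\tilde A$ and decomposable, and Lemmas C.1 and C.2 apply.

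**Case 2: There is an invariant body and $k$ is archimedean.** Then $\hat k=\mathbb R$ and $M=\mathrm{st}\,A$. The John ellipsoid of the closed symmetric convex hull of the body is invariant. Hence $M_t=R_t\rho_tR_{t-1}^{-1}$ with $\rho$ orthogonal, and Lemma A.5 applies.

**Case 3: There is an invariant body $B$ and $k$ is not archimedean.** Let $B^\circ$ be the module generated by $B\cap k^d$ over the finite elements of $k$. It is bounded, since $k$ has an infinite element. The sets $I_v=\{\lambda\in k:\lambda v\in B^\circ\}$ are convex subgroups of $k$, so they are linearly ordered by inclusion.

Declare $u\preceq v$ when $I_u\supseteq I_v$. This is an $M$-invariant gauge on $k^d$. It distinguishes some nonzero vectors, because $I_{\lambda v}=\lambda^{-1}I_v$ for $\lambda\ne0$, and $0\ne I_v\ne k$ for $v\ne0$.

Use it to break ties in the gauge on $F^d$: for nonzero $u\asymp v$, compare the residues of $u/\|v\|$ and $v/\|v\|$. The comparison is unchanged if $\|v\|$ is multiplied by a unit of $\mathcal O$. The result is a strictly finer invariant gauge, which contradicts maximality. So this case does not occur. ∎

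## Appendix D. Proof of Theorem 2

**Part (a).** In the three cases, every finite subgroup of $K_\ell$ is trivial, an elementary abelian $2$-group, or abelian, respectively. So any chain in (2) satisfies $N_\ell=G$, $N_\ell\supseteq G^{[\ell]}$, or $N_\ell\supseteq G^{(\ell)}$. Each of these three series is itself admissible once every layer has at least $\log_2|G|$ heads. Apply Theorem 1.

**Part (b).** A simple group that divides a product of compact groups divides one factor. To see this, filter a finite subgroup of the product by the kernels of the coordinate projections, and apply the Jordan–Hölder theorem. A subnormal chain in a simple group $G$ contains only $G$ and $1$, which gives the dichotomy.

Finite subgroups of $\mathrm O(2)$ are solvable. By Klein's classification and the double cover $\mathrm{SU}(2)^2\to\mathrm{SO}(4)$, the only possible non-abelian composition factor of a finite subgroup of $\mathrm O(4)$ is $A_5$. By Jordan's theorem, a finite subgroup of $\mathrm O(d)$ has an abelian normal subgroup of index bounded in terms of $d$. So only finitely many $A_n$ divide $\mathrm O(d)$.

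Finite subgroups of $\mathrm O(3)=\mathrm{SO}(3)\times\{\pm I\}$ satisfy the law $[u^{30},v^{30}]=e$, which fails in $S_5$ [1, Theorem 1(b)(iv)]. The normal subgroups of $S_5$ are $1$, $A_5$ and $S_5$, and $S_5/A_5$ divides $\mathrm O(1)$. Hence $\nu=60$.

**Part (c).** Let $\mathsf M$ be the syntactic monoid. By the Krohn–Rhodes theorem [25], the language is recognized by a cascade of flip-flops and simple groups that divide $\mathsf M$. A head of any type implements a flip-flop, using $A\in\{0,I\}$ and an additive input. A group that divides $K_h$ is implemented as in Theorem 1(b). This proves sufficiency.

Conversely, suppose an architecture recognizes the language. The image of $w$ in $\mathsf M$ is determined by whether $uwv$ belongs to the language, for finitely many fixed pairs $(u,v)$. Run parallel copies of the architecture, started in the configurations reached after each $u$. Compose the updates for each $v$ into the readout. This gives a definable architecture with the same head types that outputs the image of $w$ in $\mathsf M$.

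A simple group that divides $\mathsf M$ is a quotient of a subgroup $G$ of $\mathsf M$. Choose a word representing each nonidentity element of $G$, and feed the architecture a concatenation of independent uniform choices of these words. Let $s_t$ record the current word and the position within it, and let $g_t\in G$ be the product of the completed words.

The pair $(s_t,g_t)$ is an irreducible Markov chain. Its unique stationary law is invariant under left translation of $g$, so $g_0$ is uniform and independent of the sequence $s$. Steps 1–4 of Appendix B therefore apply with $s$ in place of $a$.

With positive probability a word ends at time $0$. This event is determined by $s$, and on it the output equals $g_0$. Hence $N_L=1$. The simple group is thus a composition factor of some $N_{\ell-1}/N_\ell$. It divides $K_\ell$, and hence some $K_h$.

When all $K_h$ are trivial, the condition says that $\mathsf M$ is aperiodic. By Schützenberger's theorem [26], this holds exactly for the star-free languages. ∎

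## References

1. Z. Jia. Non-commutative Lie-algebraic state-space models: finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329, 2026.
2. A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
3. J. Siems et al. DeltaProduct: improving state-tracking in linear RNNs via Householder products. arXiv:2502.10297, 2025.
4. W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
5. Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: a formal language perspective. NeurIPS, 2024.
6. R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
7. N. A. Knorozova, A. Ronca. On the expressivity of recurrent neural cascades. AAAI, 2024.
8. M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
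9. C. Santoni. Yggdrasil: tree-routed recurrent experts for state tracking and fast CPU inference. arXiv:2611.29954, 2026.
10. J. Siems et al. Complex KDA: understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
11. A. Sarkar, A. Mukherjee, M. Sato. Relational composition as parallel transport: what per-entity frames force in attention. arXiv:2610.34945, 2026.
12. J. He, J. Fan, X. Xiao, R. Marculescu, A. Ribeiro. Ceiling of a task: when can a transformer succeed without its chain of thought? arXiv:2609.33134, 2026.
13. H. J. Keisler. Measures and forking. Ann. Pure Appl. Logic 34, 1987.
14. E. Hrushovski, Y. Peterzil, A. Pillay. Groups, measures, and the NIP. J. Amer. Math. Soc. 21, 2008.
15. L. Arnold. *Random Dynamical Systems*. Springer, 1998.
16. R. J. Zimmer. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.
17. L. Arnold, N. D. Cong, V. I. Oseledets. Jordan normal form for linear cocycles. Random Oper. Stochastic Equations 7, 1999.
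18. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
19. P. Speissegger. The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. 508, 1999.
20. J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
21. P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.
22. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
23. K. H. Hofmann, S. A. Morris. *The Structure of Compact Groups*, Chapter 6. De Gruyter, 1998.
24. D. Scott. On completing ordered fields. In *Applications of Model Theory to Algebra, Analysis, and Probability*, 1969.
25. K. Krohn, J. Rhodes. Algebraic theory of machines I. Trans. Amer. Math. Soc. 116, 1965.
26. M. P. Schützenberger. On finite monoids having only trivial subgroups. Information and Control 8, 1965.
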